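\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MAT}{\mathrm{MAT}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bfseries Prior-Free Truthful Auctions for Agents\\ with Private Objectives and Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kroll and Reiffenh\"auser recently studied agents whose valuation, budget and price sensitivity are all private, so that the seller cannot tell utility maximizers from value maximizers. Their guarantees for liquid welfare require independent types drawn from a known distribution. We show that an offline seller needs no distribution.

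For combinatorial auctions with subadditive valuations, we give a prior-free mechanism that is truthful in expectation and obtains a constant fraction of the optimal liquid welfare on every instance. For arbitrary valuations and any downward-closed feasibility constraint, we obtain an $O(\log^2 n)$-approximation, where $n$ is the number of agents. If all agents are known to be value maximizers, the same bounds hold for revenue against the first best. Budget and return-on-spend constraints are hard: every agent requires them to hold in every realization. The mechanisms are not computationally efficient.

The main tool is a weighted Nash welfare rule over lotteries that assign items independently. This range is not convex, but we show that admitting agents at a random rate keeps their expected total externality small.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and Motivation}
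If agents maximize value minus payment and have no budgets, the VCG mechanism finds an optimal allocation truthfully. It works for all valuations and uses no prior. In that model, priors and approximation are needed for welfare only because of additional requirements, such as online arrival or limited communication.

There is no such baseline for many of the bidders seen in practice. They have budgets, and automated bidders may maximize value subject only to not paying more than that value. Kroll and Reiffenh\"auser \cite{KR26} cover these behaviours in one model. Agent $i$ maximizes $v_i(x_i)-\sigma_i p_i$ subject to $p_i\le v_i(x_i)$ and $p_i\le B_i$, where the valuation $v_i$, the budget $B_i$ and the price sensitivity $\sigma_i\in[0,1]$ are private. Efficiency is measured by the liquid welfare $\sum_i\min\{v_i(x_i),B_i\}$ of Dobzinski and Paes Leme \cite{DPL14}. For independent types with known distributions, they show that posted prices are $4$-competitive for XOS valuations and $12$-competitive for subadditive ones.

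This leaves open whether the prior is needed only because agents arrive online, or whether the incentives themselves require it. Running VCG on the capped valuations $\min\{v_i,B_i\}$ does not settle the matter. Suppose that a unit-demand agent with budget $1$ values item $a$ at $10$ and item $b$ at $1$, while a second agent values only $a$, at $1/2$. The optimum gives $b$ to the first agent, who can obtain $a$ instead by declaring $b$ worthless. Preferences above the budget are invisible to the benchmark, and no payment can test them, yet they determine what the agent reports.

Dobzinski and Paes Leme asked for truthful approximations of liquid welfare in combinatorial auctions with budgeted utility maximizers. We study this question in the model of \cite{KR26}, where the objective is private as well.

\subsection{Our results}
Our mechanisms are randomized and collect all reports before allocating. Agents maximize their expected objective, subject to their two constraints holding with probability one.

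\begin{theorem}[Informal version of Theorems~\ref{thm:subadditive} and~\ref{thm:general}]
For agents with private valuations, budgets and price sensitivities, there are prior-free mechanisms that are truthful in expectation and approximate the optimal liquid welfare within
\begin{enumerate}
\item an absolute constant, in combinatorial auctions with subadditive valuations;
\item $O(\log^2 n)$, for arbitrary valuations and any downward-closed feasibility constraint.
\end{enumerate}
\end{theorem}

Neither result assumes a large market or divisible items. Both hold instance by instance, and hence for arbitrarily correlated types. For value maximizers they also give revenue guarantees (Corollary~\ref{cor:revenue}). The published constant-factor results that we know for fully private value maximizers with budgets and several items require unit-demand agents, or additive agents in a large market \cite{LXZ23}.

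\paragraph{Verification Reduction.}
A random audit stops an agent from overstating its capped value for any outcome. The audit is itself truthful for every price sensitivity. It therefore suffices to design allocation rules without payments that resist the remaining lies: understating capped values, and misreporting preferences above the cap.

\paragraph{The Nash Rule.}
The partial allocation mechanism of Cole, Gkatzelis and Goel \cite{CGG13} elicits preferences without money. It maximizes weighted Nash welfare and withholds part of each agent's allocation according to its externality. Over the convex set of all lotteries it may give an agent a very valuable bundle with tiny probability, which yields almost no liquid welfare. We optimize instead over lotteries that assign items independently. The convexity argument that bounds externalities then fails. We replace it by an identity that bounds their expected sum when agents are admitted at a random rate (Lemma~\ref{lem:externality}).

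\paragraph{Subadditive Combinatorial Auctions.}
The Nash rule needs weights. Budgets cannot serve, because their sum may far exceed the optimum. We weight an agent by its marginal contribution to a sample of agents whose values are shaded at random. This weight is monotone in the capped valuation, so the audit protects it. Using tools of Chawla and Dang \cite{CD26}, we show that some fractional assignment delivers a constant fraction of the total weight. Single items worth more than an agent's budget are handled separately.

\paragraph{Arbitrary Valuations.}
Here we fix a value threshold and draw a uniformly random set of agents who can all reach it together. One agent changes the number of such sets by a factor of at most two, and we cancel this influence exactly. A Nash rule with a bonus for reaching the threshold then selects the outcome.

\paragraph{Scope.}
Our constant is $5\cdot10^4$ and has not been optimized. The mechanisms read entire valuations and solve hard optimization problems. They are not online, so they do not replace the prophet inequalities of \cite{KR26}. As in that paper, the return-on-spend constraint applies to every agent. With randomization this assumption has force even for $\sigma_i=1$: we make no claim about agents willing to risk paying more than their value.

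\subsection{Further Related Work}
\paragraph{Liquid welfare.}
For budgeted utility maximizers, Lu and Xiao give constant approximations for one divisible good \cite{LX15} and for several goods in a large market \cite{LX17}. Fotakis, Lotidis and Podimata \cite{FLP19} adapt posted-price auctions to budgeted XOS agents with $m$ items. They obtain $O(\log m)$ without a prior, note an extension to $O(\sqrt{\log m})$, and obtain a constant with a prior. Without budgets, Assadi, Kesselheim and Singla \cite{AKS21} achieve $O((\log\log m)^3)$ for subadditive utility maximizers; see \cite{RS26} for recent progress on XOS valuations. Unlike ours, the mechanisms of \cite{FLP19,AKS21} are universally truthful and use polynomially many queries.

\paragraph{Value maximizers.}
Deng, Mirrokni and Zhang \cite{DMZ22} study posted prices with a prior. For general valuations, Fadaei and Bichler \cite{FB17} show that deterministic truthful mechanisms lose a factor of $n$, and give a randomized mechanism with a loss polynomial in $m$. Lu, Xu and Zhang \cite{LXZ23} consider private budgets and targets in the worst case. Liu, Shen and Wang \cite{LSW26} consider private constraints with public valuations.

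\paragraph{Techniques.}
Deterring overstated budgets by a randomized charge goes back to \cite{BCMX10}. Our audit combines this idea with the random price of \cite{BDM64}, and leads to a model related to auctions with verification \cite{FKV17}. Lemma~\ref{lem:scores} is due to \cite{CD26} and builds on \cite{FFGL13}. Lemma~\ref{lem:contention} adapts \cite[Lemma 4.3]{CD26}, which was proved for a non-strategic allocation problem. Our treatment of large items uses greedy sampling in the style of \cite{KP09}. The insensitivity of our random set is in the spirit of the exponential mechanism \cite{MT07}.

\section{Preliminaries}
\paragraph{Problem Formulation.}
Let $N=[n]$ with $n\ge2$. Agent $i$ has a finite outcome set $X_i\ni\emptyset$. The nonempty family $\mathcal F\subseteq\prod_iX_i$ of feasible profiles is \emph{downward closed}: replacing any outcome by $\emptyset$ preserves feasibility. We discard outcomes that occur in no feasible profile. In a \emph{combinatorial auction}, $X_i=2^M$ for a finite set $M$ of items, and a profile is feasible if its bundles are disjoint.

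\paragraph{Agents' Objectives.}
A type consists of $v_i:X_i\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, a budget $B_i\in(0,\infty]$, and $\sigma_i\in[0,1]$. Write
\[
\hat v_i(x)=\min\{v_i(x),B_i\},\qquad b_i=\max_{x\in X_i}\hat v_i(x).
\]
Note that $\hat v_i=\min\{v_i,b_i\}$. The budget and return-on-spend (RoS) constraints together say that $p_i\le\hat v_i(x_i)$. For a random outcome and payment, the agent's objective is $\E[v_i(x_i)-\sigma_ip_i]$ if this inequality holds almost surely, and $-\infty$ otherwise. A private RoS target $\kappa_i\ge1$, requiring $\kappa_ip_i\le v_i(x_i)$, is covered by passing to the type $(v_i/\kappa_i,B_i,\sigma_i/\kappa_i)$.

\paragraph{Truthful Mechanisms.}
An \emph{allocation rule} maps reported types to a distribution over $\mathcal F$. A \emph{mechanism} also sets nonnegative payments. It is \emph{truthful in expectation} if, for every agent and all reports of the others, reporting the true type satisfies the agent's constraints almost surely and maximizes its objective. Ties in our rules are broken lexicographically.

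\paragraph{Valuation Functions for Combinatorial Auctions.}
A \emph{subadditive} valuation is monotone and satisfies $v(S\cup T)\le v(S)+v(T)$. Capping preserves both properties. For $x\in[0,1]^M$, let $R(x)$ contain each item $j$ independently with probability $x_j$. Put $V(x)=\E[v(R(x))]$, and define $V_i$ and $\hat V_i$ in this way from $v_i$ and $\hat v_i$. These functions are continuous and nondecreasing. Splitting $R(x)$ uniformly at random into $K$ parts gives, by subadditivity,
\begin{equation}\label{eq:thin}
V(x/K)\ge V(x)/K\qquad\text{for every integer }K\ge1.
\end{equation}
For a vector $q\in\mathbb R^M$ we write $q(S)=\sum_{j\in S}q_j$. We use two facts about subadditive valuations. The first follows from an inequality of Talagrand. Appendix~\ref{app} contains proofs of both.

\begin{lemma}\label{lem:cap}
Let $v$ be subadditive, $b>0$ and $x\in[0,1]^M$. If $v(\{j\})\le b$ whenever $x_j>0$, then
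\[\E[\min\{v(R(x)),b\}]\ge\tfrac16\min\{V(x),b\}.\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.1]{CD26}}]\label{lem:scores}
Let $v$ be subadditive, $S\subseteq M$ and $\varepsilon\in(0,1/2)$. There is a random vector $q\in\mathbb R^M_{\ge0}$, zero outside $S$ and taking finitely many values, such that for all $p\in\mathbb R^M_{\ge0}$,
\[
\E[v(\{j\in S:q_j>p_j\})]\ge(\tfrac12-\varepsilon)v(S)+\E[q(S)]-p(S).
\]
\end{lemma}

\paragraph{Liquid Welfare Objective.}
Let $\LW(x)=\sum_i\hat v_i(x_i)$ and $\OPT=\max_{x\in\mathcal F}\LW(x)$. We compare $\E[\LW]$ under truthful reports with $\OPT$. Thus values are capped in each realization, as in \cite{KR26}. One could instead measure a lottery by $\sum_i\min\{\E[v_i(x_i)],B_i\}$ and compare with the best lottery. That benchmark is out of reach in this model, as we prove in Appendix~\ref{app}.

\begin{proposition}\label{prop:exante}
Even for one item, every mechanism that is truthful in expectation loses a factor of $\Omega(\sqrt n)$ against the best lottery for the measure $\sum_i\min\{\E[v_i(x_i)],B_i\}$.
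\end{proposition}

\section{Approximation Guarantees}
\subsection{Verification Reduction}
\begin{definition}
A report $(v_i',B_i',\sigma_i')$ is \emph{modest} for the type $(v_i,B_i,\sigma_i)$ if $\hat v_i'\le\hat v_i$ pointwise. An allocation rule is \emph{truthful under verification} if, whatever the others report, no modest report gives an agent a larger expected value $\E[v_i(x_i)]$ than the truthful one.
\end{definition}

A modest report need not satisfy $v_i'\le v_i$. Mixtures with fixed probabilities preserve truthfulness under verification.

\begin{proposition}\label{prop:audit}
If an allocation rule is truthful under verification, then some mechanism is truthful in expectation and obtains at least $19/20$ of the rule's expected liquid welfare on every instance.
\end{proposition}
\begin{proof}
With probability $19/20$, run the rule and charge nothing. Otherwise, choose an agent $i$ and an outcome $x\in X_i$ uniformly, and draw $z$ from the exponential distribution with mean one. Let $\beta=\hat v_i'(x)$ be the reported capped value. If $z<\beta$, give $x$ to $i$, and charge $\beta$ with probability $z/\beta$. Nothing else is allocated or charged.

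A report that is not modest has $\beta>\hat v_i(x)$ for some $x$, so it violates a constraint with positive probability. A modest report never does. Given that $(i,x)$ is audited, such a report has expected objective
\[
\int_0^\beta(v_i(x)-\sigma_iz)e^{-z}\,dz .
\]
The integrand is nonnegative for $z\le\hat v_i(x)$, so $\beta=\hat v_i(x)$ is best. The truthful report is thus optimal among modest reports in both branches.
\end{proof}

\subsection{The Nash Rule}\label{sec:nash}
Consider a combinatorial auction with subadditive valuations. The input to the Nash rule is a set $H$ of agents. Each $i\in H$ comes with a valuation $v_i$, a weight $w_i>0$, and a set $M_i$ of \emph{permitted} items with $v_i(M_i)>0$. Write $w(C)=\sum_{i\in C}w_i$.

A \emph{fractional assignment} for $C\subseteq H$ consists of vectors $x_i\in[0,1]^M$, $i\in C$, with $\sum_ix_{ij}\le1$ for all $j$. It is \emph{permitted} if each $x_i$ is zero outside $M_i$. Define
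\[
\Gamma(C)=\max_x\sum_{i\in C}w_i\ln V_i(x_i),
\]
where $x$ ranges over the permitted fractional assignments for $C$, and $\Gamma(\emptyset)=0$. The maximum is attained by compactness, and it is finite because equal sharing gives everyone positive value. Let $x^C$ be a maximizer. For $i\in C$, the externality of an assignment $x$ on the other agents is
\[
D_i^C(x)=\Gamma(C\setminus\{i\})-\sum_{k\in C\setminus\{i\}}w_k\ln V_k(x_k)\ \ge0 .
\]
We abbreviate $d_i(C)=D_i^C(x^C)$. The \emph{Nash rule} proceeds as follows.
\begin{enumerate}
\item Draw $\rho\in[1/2,1]$ with density $\rho^{-2}$. Admit each agent of $H$ to $C$ independently with probability $\rho$.
\item Independently for each item $j$, assign it to agent $i\in C$ with probability $x^C_{ij}$.
\item Using a fresh coin, let $i\in C$ keep its bundle with probability $\exp(-d_i(C)/w_i)$. Otherwise it receives nothing.
\end{enumerate}
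Each agent is admitted with probability $\E[\rho]=\ln2$. The incentive argument is that of \cite{CGG13}, together with monotonicity in the weight and the permitted set.

\begin{lemma}\label{lem:nashic}
Fix the inputs of all agents other than $i$. The expected true value of agent $i$ does not increase if its input $(v_i,w_i,M_i)$ is replaced by any $(v_i',w_i',M_i')$ with $w_i'\le w_i$ and $M_i'\subseteq M_i$.
\end{lemma}
\begin{proof}
Fix $C\ni i$. The function $D_i^C$ does not depend on the input of $i$. By definition, $x^C$ maximizes $w_i\ln V_i(x_i)-D_i^C(x)$. The original input therefore gives expected value
\[
\max_x V_i(x_i)\exp(-D_i^C(x)/w_i),
\]
with the maximum over permitted assignments. The changed input leads to an assignment $x'$ in the same range. It gives $V_i(x_i')\exp(-D_i^C(x')/w_i')$, which is no larger because $D_i^C\ge0$ and $w_i'\le w_i$.
\end{proof}

The next lemma is the reason for the random admission rate.

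\begin{lemma}\label{lem:externality}
The Nash rule satisfies $\E\big[\sum_{i\in C}d_i(C)\big]\le w(H)\ln2$.
\end{lemma}
\begin{proof}
Let $\E_\rho$ denote expectation at a fixed rate $\rho$, and let $\varphi(\rho)=\E_\rho[\Gamma(C)]$. Differentiating this polynomial one agent at a time gives
\[
\rho\varphi'(\rho)=\E_\rho\Big[\sum_{i\in C}\big(\Gamma(C)-\Gamma(C\setminus\{i\})\big)\Big].
\]
Since $\Gamma(C)-\Gamma(C\setminus\{i\})=w_i\ln V_i(x_i^C)-d_i(C)$, it follows that
\[
\E_\rho\Big[\sum_{i\in C}d_i(C)\Big]=\varphi(\rho)-\rho\varphi'(\rho)=-\rho^2\,\frac{d}{d\rho}\frac{\varphi(\rho)}{\rho}.
\]
Integrating against the density $\rho^{-2}$ yields
\[
\E\Big[\sum_{i\in C}d_i(C)\Big]=2\varphi(\tfrac12)-\varphi(1)=\E_{1/2}\big[\Gamma(C)+\Gamma(H\setminus C)\big]-\Gamma(H).
\]
For any $C$, the assignments $x^C/2$ and $x^{H\setminus C}/2$ together form a permitted assignment for $H$. By \eqref{eq:thin}, we get $\Gamma(H)\ge\Gamma(C)+\Gamma(H\setminus C)-w(H)\ln2$.
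\end{proof}

Call agent $i$ \emph{light} if $v_i(\{j\})\le b_i$ for every $j\in M_i$, and \emph{heavy} otherwise.

\begin{theorem}\label{thm:nash}
Suppose that $w_i\le b_i$ for all $i\in H$. Let $y$ be a permitted fractional assignment for $H$. Let $t_i\in[0,w_i]$ satisfy $V_i(y_i)\ge t_i/6$, with $t_i=0$ for heavy agents. Then the Nash rule has
\[
\E[\LW]\ge\frac1{1050}\Big(4\sum_{i\in H}t_i-1.7\,w(H)\Big).
\]
\end{theorem}
\begin{proof}
Fix $C$ and put $h_i=\max\{1,t_i/(6V_i(x^C_i))\}$ for $i\in C$. By \eqref{eq:thin} and monotonicity, the permitted assignment $((x_i^C+y_i)/2)_{i\in C}$ gives agent $i$ value at least
\[\tfrac12\max\{V_i(x_i^C),V_i(y_i)\}\ge\tfrac12h_iV_i(x_i^C).\]
Optimality of $x^C$ implies $\sum_{i\in C}w_i\ln h_i\le w(C)\ln2$. Set $\Delta_i=d_i(C)+w_i\ln h_i\ge0$. Lemma~\ref{lem:externality} and $\E[w(C)]=w(H)\ln2$ give
\begin{equation}\label{eq:delta}
\E\Big[\sum_{i\in C}\Delta_i\Big]\le(1+\ln2)\,w(H)\ln2 .
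\end{equation}
By Lemma~\ref{lem:cap} and $t_i/6\le b_i$, the expected capped value of a light agent $i\in C$, given $C$, is at least
\[
\frac16e^{-d_i(C)/w_i}\min\{V_i(x_i^C),t_i/6\}=\frac{t_i}{36}e^{-\Delta_i/w_i}\ge\frac{4t_i-\Delta_i}{36e^3}.
\]
The last step uses $e^{-a}\ge e^{-3}(4-a)$ and $t_i\le w_i$. The final bound also holds for heavy agents, as it is then nonpositive. Summing over $C$ and applying \eqref{eq:delta},
\[
\E[\LW]\ge\frac{\ln2}{36e^3}\Big(4\sum_{i\in H}t_i-(1+\ln2)w(H)\Big).
\]
The claim follows from $1+\ln2<1.7$, $36e^3/\ln2<1050$ and $\LW\ge0$.
\end{proof}

\section{Subadditive Combinatorial Auctions}
We now construct the input to the Nash rule. Independently, each agent becomes a \emph{buyer} with probability $1/5$ and an \emph{advisor} otherwise. Advisors receive nothing. The weight and permitted set of a buyer will depend only on its own report, the advisors' reports, and random coins. All welfare estimates below refer to a fixed profile of truthful reports.

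\subsection{Weights}
For multipliers $\theta\in[0,1]^N$, let
\[
F(\theta)=\max_{(S_k)\in\mathcal F}\ \sum_{k\in N}\theta_k\hat v_k(S_k),
\]
and let $A(\theta)=(A_k(\theta))_{k\in N}$ be a maximizer. Let $\mu$ be the distribution that is $0$ with probability $1/2$ and uniform on $(0,1]$ otherwise. Each buyer $i$ gets its own vector $\theta^i=(\theta^i_k)_{k\ne i}$. We set $\theta^i_k=0$ if $k$ is a buyer, and draw $\theta_k^i$ from $\mu$ if $k$ is an advisor, independently for all such pairs. We write $(s,\theta^i)$ for this vector with $s$ inserted at coordinate $i$. The weight of buyer $i$ is
\[
w_i=F(1,\theta^i)-F(0,\theta^i).
\]
It is nondecreasing in $\hat v_i$ and does not depend on the report of any other buyer. As a function of $s$, the value $F(s,\theta^i)$ is a maximum of finitely many affine functions. Hence
\begin{equation}\label{eq:envelope}
w_i=\int_0^1g_i(s)\,ds,\qquad\text{where }g_i(s)=\hat v_i(A_i(s,\theta^i)).
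\end{equation}
In particular, $0\le w_i\le b_i$. Let $W$ be the total weight of the buyers.

\begin{lemma}\label{lem:weight}
$\E[W]\ge\OPT/10$.
\end{lemma}
\begin{proof}
Let $\theta$ have independent coordinates, each uniform on $(0,1]$ with probability $2/5$ and zero otherwise. Given that $i$ is a buyer, and for uniform $s$, the vector $(s,\theta^i)$ is distributed as $\theta$ given $\theta_i>0$. By \eqref{eq:envelope},
\[
\E[W]=\frac{1/5}{2/5}\,\E\Big[\sum_i\one\{\theta_i>0\}\hat v_i(A_i(\theta))\Big]\ge\frac12\E[F(\theta)].
\]
Evaluating $F$ at a fixed optimal allocation and using $\E[\theta_i]=1/5$ gives $\E[F(\theta)]\ge\OPT/5$.
\end{proof}

Define the \emph{load} of buyer $i$ on item $j$ as $\ell_{ij}=\int_0^1\one\{j\in A_i(s,\theta^i)\}\,ds$. Advisors have load zero.

\begin{lemma}\label{lem:contention}
For every agent $k$ and item $j$, we have $\E\big[\sum_{i\ne k}\ell_{ij}\mid k\text{ is a buyer},\ \theta^k\big]\le1$.
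\end{lemma}
\begin{proof}
All probabilities in this proof are conditional on $k$ being a buyer and on $\theta^k$. The roles of the agents remain independent. Define $\theta'$ by giving every buyer multiplier zero and every advisor a fresh draw from $\mu$. The pairs consisting of an agent's role and its coordinate of $\theta'$ are independent across agents.

For $i\ne k$, let $\pi_i=\Pr[j\in A_i(s,\theta'_{-i})]$, where $s$ is independent and uniform. Given that $i$ is a buyer, $\theta^i$ is distributed as $\theta'_{-i}$. Therefore
\[
\E[\ell_{ij}]=\Pr[i\text{ is a buyer}]\,\pi_i,\qquad
\Pr[j\in A_i(\theta')]\ge\Pr[\theta_i'>0]\,\pi_i .
\]
If $\theta_i^k>0$, then $i$ is not a buyer. If $\theta_i^k=0$, then $i$ is a buyer with probability $\frac{1/5}{1/5+2/5}=\frac13$, and $\theta_i'>0$ with probability $\frac23\cdot\frac12=\frac13$. In both cases $\E[\ell_{ij}]\le\Pr[j\in A_i(\theta')]$. These probabilities sum to at most one because $A(\theta')$ is feasible.
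\end{proof}

The next lemma is used only in the analysis. The mechanism does not compute its assignment.

\begin{lemma}\label{lem:assignment}
Using additional randomness, one can define a fractional assignment $y$ for the buyers and numbers $t_i\in[0,w_i]$ such that $\hat V_i(y_i)\ge t_i/6$ for every buyer $i$, and $\E[\sum_it_i]\ge0.49\,\E[W]$.
\end{lemma}
\begin{proof}
Set $y_i=0$ and $t_i=0$ if $w_i=0$. All sums below run over buyers of positive weight.

\emph{Tentative bundles.} By \eqref{eq:envelope}, the integral of $g_i(s)\one\{g_i(s)\ge w_i/2\}$ over $[0,1]$ is at least $w_i/2$. Draw $s_i$ with density proportional to this function, and set
\[
S_i=A_i(s_i,\theta^i),\qquad r_i=\frac{w_i}{2g_i(s_i)}\in(0,1].
\]
Then $r_i\hat v_i(S_i)=w_i/2$. The density of $s_i$ is at most $2g_i(s)/w_i$, so
\begin{equation}\label{eq:load}
\E_{s_i}\big[r_i\one\{j\in S_i\}\big]\le\ell_{ij}.
\end{equation}

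\emph{Resolving conflicts.} Draw $q_i$ by applying Lemma~\ref{lem:scores} to $\hat v_i$ and $S_i$ with $\varepsilon=0.01$. Each buyer uses fresh randomness for $s_i$ and $q_i$. Define
\[
p_{ij}=\sum_{k\ne i}r_kq_{kj},\qquad Y_i=\{j\in S_i:q_{ij}>p_{ij}\},\qquad t_i=2r_i\hat v_i(Y_i)\le w_i .
\]
Let $y_{ij}=r_iq_{ij}/\sum_kr_kq_{kj}$ for $j\in Y_i$, and $y_{ij}=0$ otherwise. This is a fractional assignment, and $y_{ij}\ge r_i/(1+r_i)$ on $Y_i$. Applying \eqref{eq:thin} with $K=\lceil1+1/r_i\rceil\le3/r_i$ gives
\[\hat V_i(y_i)\ge r_i\hat v_i(Y_i)/3=t_i/6.\]

\emph{Total value.} Given the roles, the multipliers and all $s_k$, the vectors $q_i$ and $p_i$ are independent. Lemma~\ref{lem:scores} therefore yields
\[
\frac12\E\Big[\sum_it_i\Big]\ge\frac{0.49}2\E[W]+\E\Big[\sum_kr_kq_k(S_k)\Big]-\E\Big[\sum_ir_ip_i(S_i)\Big].
\]
All terms are bounded. Moreover,
\[
\sum_ir_ip_i(S_i)=\sum_k\sum_{j\in S_k}r_kq_{kj}\sum_{i\ne k}r_i\one\{j\in S_i\}.
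\]
The variables $w_k,r_k,S_k,q_k$ are functions of $\theta^k$ and the fresh randomness of buyer $k$. Condition on $k$ being a buyer, on $\theta^k$, and on this randomness. By \eqref{eq:load} and Lemma~\ref{lem:contention}, the innermost sum then has expectation at most one. Hence $\E[\sum_ir_ip_i(S_i)]\le\E[\sum_kr_kq_k(S_k)]$, which proves the lemma.
\end{proof}

\subsection{Large Items}
Call item $j$ \emph{large} for agent $i$ if $v_i(\{j\})>b_i$. Lemma~\ref{lem:cap} does not apply to such items, so we restrict access to them. Let $\MAT$ be the largest liquid welfare of an allocation that gives each agent at most one item.

Order all agents by decreasing $b_i$, breaking ties by index. In this order, each advisor $k$ \emph{reserves} one item that is large for it and not yet reserved, if there is one. Put $c_j=b_k$ if $k$ reserves $j$, and $c_j=0$ if nobody does. For every agent $i$, let $M_i$ be the set of items not reserved by advisors preceding $i$. These are the permitted sets, and they determine which agents are heavy.

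\begin{lemma}\label{lem:reserve}
We have $c(M)\le\MAT$, and $\hat v_i(\{j\})\le c_j$ whenever $j\notin M_i$. The expected total weight of the heavy buyers is at most $\MAT/4$.
\end{lemma}
\begin{proof}
The heavy advisors are exactly those who reserve an item. Giving them these items is a matching of liquid welfare $c(M)$, so $c(M)\le\MAT$. If $j\notin M_i$, then $j$ was reserved by a predecessor of $i$, so $c_j\ge b_i\ge\hat v_i(\{j\})$.

Whether $i$ is heavy depends only on the roles of its predecessors, and is independent of its own role. The expected sum of $b_i$ over heavy buyers is therefore one quarter of the expected sum over heavy advisors, which is $\E[c(M)]$. Finally, $w_i\le b_i$.
\end{proof}

We recover the loss with the \emph{greedy rule}; compare the unit-demand mechanisms of \cite{LXZ23}. While unserved agents and free items remain, choose the unserved agent with the largest capped value for a single free item, breaking ties by index. Give it the free item that maximizes $v_i(\{j\})$.

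\begin{lemma}\label{lem:greedy}
The greedy rule is truthful under verification and has liquid welfare at least $\MAT/2$.
\end{lemma}
\begin{proof}
Until agent $i$ is chosen, the execution agrees with the execution without $i$. A modest report can only postpone or prevent this choice, and the set of free items shrinks over time. A truthful agent receives its best free item, so no modest report does better.

An item maximizing $v_i(\{j\})$ also maximizes $\hat v_i(\{j\})$. The rule thus repeatedly adds a heaviest available edge for the weights $\hat v_i(\{j\})$, which gives at least half the weight of an optimal matching.
\end{proof}

\subsection{The Mechanism}
\begin{theorem}\label{thm:subadditive}
For combinatorial auctions with subadditive valuations, private budgets and private price sensitivities, there is a prior-free mechanism that is truthful in expectation and satisfies $\E[\LW]\ge\OPT/50000$ on every instance.
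\end{theorem}
\begin{proof}
Define the \emph{main rule} as follows. Draw the roles and multipliers, and compute $w_i$ and $M_i$ from the reports. Then run the Nash rule on the set $H$ of buyers with $w_i>0$ and $v_i(M_i)>0$.

\emph{Truthfulness.} Fix the roles and multipliers. An advisor receives nothing under any report. The report of a buyer $i$ has no effect on any other buyer's weight, permitted set or membership in $H$. A modest report gives $w_i'\le w_i$. It also gives $b_i'\le b_i$, which moves $i$ weakly later in the order, so $M_i'\subseteq M_i$.

If the truthful report puts $i$ in $H$, a modest report either removes it from $H$ or is covered by Lemma~\ref{lem:nashic}. Otherwise $w_i=0$ or $v_i(M_i)=0$, and every modest report gives value zero. The main rule is therefore truthful under verification.

\emph{Welfare.} Take $y$ and $t$ from Lemma~\ref{lem:assignment}, and let $\tilde y_i$ be $y_i$ with all coordinates outside $M_i$ set to zero. By subadditivity and Lemma~\ref{lem:reserve}, every bundle $R$ satisfies $\hat v_i(R)\le v_i(R\cap M_i)+c(R)$. Hence
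\[
V_i(\tilde y_i)\ge t_i/6-\sum_jy_{ij}c_j .
\]
Put $\tilde t_i=\max\{0,t_i-6\sum_jy_{ij}c_j\}$ for light buyers and $\tilde t_i=0$ for heavy buyers. Buyers outside $H$ have $\tilde t_i=0$, since for them $w_i=0$ or $V_i(\tilde y_i)=0$. Lemmas~\ref{lem:assignment} and~\ref{lem:reserve} give
\[
\E\Big[\sum_{i\in H}\tilde t_i\Big]\ge0.49\,\E[W]-6\,\MAT-\MAT/4 .
\]
Theorem~\ref{thm:nash} applies to every realization of $(\tilde y,\tilde t)$. With $w(H)\le W$ and Lemma~\ref{lem:weight}, the main rule has
\[
\E[\LW]\ge\frac{0.26\,\E[W]-25\,\MAT}{1050}\ge\frac{\OPT}{42000}-\frac{\MAT}{42}.
\]
Run the main rule with probability $19/20$ and the greedy rule otherwise. The greedy rule contributes at least $\MAT/40$, which covers the negative term. Proposition~\ref{prop:audit} now gives a truthful mechanism with expected liquid welfare at least $(19/20)^2\,\OPT/42000\ge\OPT/50000$.
\end{proof}

\section{Arbitrary Valuations}
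We return to a general downward-closed family $\mathcal F$ and make no structural assumption on the valuations. This includes auctions with complements and auctions with matroid constraints. Put $L=\lceil\log_2(6n)\rceil$.

\paragraph{One Threshold.}
Fix $\tau>0$, and call agent $i$ \emph{satisfied} by $x_i$ if $\hat v_i(x_i)\ge\tau$. Let $\mathcal T$ be the family of sets of agents who can all be satisfied by one feasible profile, and let $k_\tau$ be the size of its largest member. Write $Z=|\mathcal T|$ and $Z_i=|\{T\in\mathcal T:i\notin T\}|$. The number $Z_i$ does not depend on the report of $i$. Since $\mathcal T$ is closed under taking subsets,
\begin{equation}\label{eq:Z}
Z_i\le Z\le2Z_i .
\end{equation}
For a lottery $\pi$ over $\mathcal F$, let $U_i(\pi)$ be the expectation of $v_i(x_i)$, and let $a_i(\pi)$ be the probability that $i$ is satisfied. Set $\psi_i(\pi)=\ln U_i(\pi)+2a_i(\pi)$. For $T\in\mathcal T$, let $\pi^T$ maximize $\sum_{i\in T}\psi_i$. The maximum is attained and is finite, because some profile satisfies all of $T$. For $i\in T$, define
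\[
D_i^T(\pi)=\max_{\pi'}\sum_{k\in T\setminus\{i\}}\psi_k(\pi')-\sum_{k\in T\setminus\{i\}}\psi_k(\pi)\ \ge0 .
\]
The \emph{threshold rule} draws $T$ uniformly from $\mathcal T$, and then draws a profile from $\pi^T$. Agents outside $T$ receive nothing. Using a fresh coin, agent $i\in T$ keeps its outcome with probability
\begin{equation}\label{eq:keep}
\frac{Z}{2Z_i}\exp\big(2a_i(\pi^T)-2-D_i^T(\pi^T)\big),
\end{equation}
which is at most one by \eqref{eq:Z}.

\begin{lemma}\label{lem:threshold}
The threshold rule is truthful under verification. Under truthful reports, it satisfies at least $k_\tau/(4e^3L)$ agents in expectation.
\end{lemma}
\begin{proof}
\emph{Truthfulness.} Mark with primes the quantities computed from a modest report of agent $i$. Then $\mathcal T'\subseteq\mathcal T$ and $a_i'\le a_i$, while $Z_i$ and the functions $D_i^T$ are unchanged. The factor $Z'$ in \eqref{eq:keep} cancels the probability $1/Z'$ of drawing a given set. The agent's expected true value is thus
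\[
\frac1{2Z_i}\sum_{T\in\mathcal T':\,i\in T}U_i(\pi'^T)\,e^{2a_i'(\pi'^T)-2-D_i^T(\pi'^T)}
\ \le\ \frac1{2Z_i}\sum_{T\in\mathcal T:\,i\in T}\ \max_\pi e^{\psi_i(\pi)-2-D_i^T(\pi)} .
\]
The truthful report attains the right-hand side, because $\pi^T$ maximizes $\psi_i-D_i^T$.

\emph{Welfare for a fixed set.} Fix $T\in\mathcal T$. For $k\in T$ and any lottery $\pi$, let
\[
G_k(\pi)=\frac{U_k(\pi)}{U_k(\pi^T)}-1+2\big(a_k(\pi)-a_k(\pi^T)\big)
\]
be the derivative of $\psi_k$ at $\pi^T$ in the direction of $\pi$. Optimality gives $\sum_{k\in T}G_k(\pi)\le0$, and concavity gives $\psi_k(\pi)-\psi_k(\pi^T)\le G_k(\pi)$. It follows that
\[
D_i^T(\pi^T)\le\max_\pi\sum_{k\in T\setminus\{i\}}G_k(\pi)\le\max_\pi\big(-G_i(\pi)\big)\le1+2a_i(\pi^T).
\]
So the probability \eqref{eq:keep} is at least $1/(2e^3)$. Next, take for $\pi$ a profile that satisfies all of $T$. Then $G_k(\pi)\ge1-2a_k(\pi^T)$, and hence $\sum_{k\in T}a_k(\pi^T)\ge|T|/2$. Given $T$, the rule therefore satisfies at least $|T|/(4e^3)$ agents in expectation.

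\emph{Size of the set.} Assume $k_\tau\ge1$, as otherwise there is nothing to prove, and let $\nu=\E[|T|]$. We have $Z\ge2^{k_\tau}$ and $\nu\ge1-1/Z\ge1/2$. The entropy of $T$ is $\log_2Z$. Subadditivity of entropy and concavity of the binary entropy function $h$ give
\[
k_\tau\le\log_2Z\le n\,h(\nu/n)\le\nu\log_2(en/\nu)\le\nu L .\qedhere
\]
\end{proof}

\paragraph{Choosing the Threshold.}
It remains to select $\tau$ so that no agent can influence the thresholds at which it is served.

\begin{theorem}\label{thm:general}
For arbitrary valuations, private budgets, private price sensitivities and any downward-closed feasibility constraint, there is a prior-free mechanism that is truthful in expectation and satisfies $\E[\LW]\ge\OPT/(1400L^2)$ on every instance, where $L=\lceil\log_2(6n)\rceil$.
\end{theorem}
\begin{proof}
For $\beta\ge0$, let $I(\beta)$ be the set of integer powers of two in $(\beta/(4n),\beta]$. It has at most $L$ elements. Put $I_i=I(\max_{k\ne i}b_k)$. Let $i^*$ maximize $b_i$, and write $b^*=b_{i^*}$. Every $i\ne i^*$ has $I_i=I(b^*)$, so $\bigcup_iI_i$ has at most $2L$ elements.

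The first rule selects each $\tau\in\bigcup_iI_i$ with probability $1/(2L)$, and allocates nothing with the remaining probability. It runs the threshold rule for $\tau$, and then cancels the outcome of each agent $i$ with $\tau\notin I_i$. The expected value of $i$ is $1/(2L)$ times the sum of its expected values in the threshold rules for $\tau\in I_i$. Since $I_i$ does not depend on its report, this rule is truthful under verification.

In an optimal profile, agents with capped value below $b^*/(2n)$ contribute at most $b^*/2\le\OPT/2$. Rounding each remaining capped value down to a power of two gives an element of $I(b^*)$. Hence $\sum_{\tau\in I(b^*)}\tau k_\tau\ge\OPT/4$. Disregarding agent $i^*$ and using Lemma~\ref{lem:threshold}, the first rule has
\[
\E[\LW]\ge\frac1{2L}\sum_{\tau\in I(b^*)}\tau\Big(\frac{k_\tau}{4e^3L}-1\Big)\ge\frac{\OPT}{32e^3L^2}-\frac{b^*}{L}.
\]

The second rule gives $i^*$ an outcome that maximizes $v_{i^*}$, and gives the others nothing. Its liquid welfare is $b^*$. It is truthful under verification, because a modest report cannot increase $b_i$. An equal mixture of the two rules obtains at least $\OPT/(64e^3L^2)$. Apply Proposition~\ref{prop:audit} and note that $64e^3\cdot20/19<1400$.
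\end{proof}

No seller who respects the agents' constraints can collect more than $\OPT$, even with full knowledge of their types. For value maximizers, our mechanisms approximate this first-best revenue.

\begin{corollary}\label{cor:revenue}
Suppose that all agents are known to have $\sigma_i=0$, while their valuations and budgets are private. Then the bounds of Theorems~\ref{thm:subadditive} and~\ref{thm:general} hold, in their respective settings, for the expected revenue of a prior-free mechanism that is truthful in expectation.
\end{corollary}
\begin{proof}
In the first branch of Proposition~\ref{prop:audit}, charge each agent its reported capped value for the outcome it receives. Under a modest report this respects both constraints, and it does not affect the objective of a value maximizer. Other reports are still excluded by the audit. Under truthful reports the revenue of this branch equals its liquid welfare, and both theorems count only this branch.
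\end{proof}

\section{Conclusion}
With hard ex post constraints, private objectives and private budgets cost an offline seller only a constant factor in subadditive combinatorial auctions, even without a prior. In general downward-closed settings they cost at most $O(\log^2n)$. We do not know whether a constant is possible there. One logarithm in our bound comes from the random set of agents and the other from the threshold. It is also open whether the subadditive guarantee survives when agents require their constraints to hold only in expectation, since the audit then no longer deters overstatement.

\appendix
\section{Missing Proofs}\label{app}
\subsection*{Proof of Lemma~\ref{lem:cap}}
We use the two-point control inequality of Talagrand \cite[Theorem 3.1.1]{Tal95}. Let $\mathcal A$ be an event of positive probability in a finite product space. For a point $\omega$, let $f(\omega)$ be the minimum, over $\omega^1,\omega^2\in\mathcal A$, of the number of coordinates $j$ with $\omega_j\notin\{\omega^1_j,\omega^2_j\}$. The inequality states that $\E[2^f]\le\Pr[\mathcal A]^{-2}$.

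\begin{proof}
Restrict attention to items with $x_j>0$, and write $R=R(x)$. Let $\mathcal A=\{v(R)<b\}$ and $\eta=1-\Pr[\mathcal A]$. The quantity to be bounded is $\Lambda=\E[v(R)\one_{\mathcal A}]+b\eta$. If $\eta>1/2$, then $\Lambda\ge b/2$ and we are done.

Otherwise, Jensen's inequality and convexity on $[0,1/2]$ give $\E[f]\le2\log_2\frac1{1-\eta}\le4\eta$. Every $R$ is covered by two sets of value less than $b$ and $f(R)$ single items. Thus $v(R)\le2b+bf(R)$. Using this bound outside $\mathcal A$, we get
\[
V(x)\le\E[v(R)\one_{\mathcal A}]+2b\eta+4b\eta\le6\Lambda.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:scores}}
\begin{proof}
We recall the argument of \cite{CD26}. If $v(S)=0$, take $q=0$. Otherwise let $\delta=\varepsilon v(S)/|S|$, and let $\mathcal G$ be the set of vectors on $S$ whose coordinates are multiples of $\delta$ in $[0,v(S)]$. Consider the zero-sum game on $\mathcal G$ with payoff
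\[
P(a,a')=v(\{j\in S:a_j\ge a'_j\})-a(S)+a'(S).
\]
Subadditivity gives $P(a,a')+P(a',a)\ge v(S)$. Copying the opponent's mixed strategy therefore earns at least $v(S)/2$. By the minimax theorem, some random $a$ has $\E[P(a,a')]\ge v(S)/2$ for all $a'\in\mathcal G$. Put $q_j=a_j+\delta$ on $S$, so that $q(S)=a(S)+\varepsilon v(S)$.

Taking $a'=0$ shows that $\E[a(S)]\le v(S)/2$. If $p(S)>v(S)$, the right-hand side of the lemma is therefore negative. Otherwise, round $p$ down on $S$ to a vector $a'\in\mathcal G$. Then $a_j\ge a_j'$ implies $q_j>p_j$, and so
\[
\E[v(\{j\in S:q_j>p_j\})]\ge\tfrac12v(S)+\E[a(S)]-a'(S)\ge(\tfrac12-\varepsilon)v(S)+\E[q(S)]-p(S).\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:exante}}
\begin{proof}
Let $k=\lfloor\sqrt n\rfloor$. Take $k^2$ value maximizers with budget $1$, and give any further agents value zero. Independently, each of the $k^2$ agents values the item at $k$ with probability $1/k$, and at $1$ otherwise.

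The two types have the same capped valuation, so each can report the other without violating a constraint. By truthfulness, an agent's winning probability is the same for both types, whatever the others report. The expected value of the winner is therefore at most $k\cdot\frac1k+1=2$. This also bounds the mechanism's measure on average over instances.

If $h$ agents have value $k$, the uniform lottery among them has measure $\min\{h,k\}$. Since $h$ has mean $k$ and variance at most $k$, we have $\E[\min\{h,k\}]\ge k-\sqrt k$. Some instance thus has ratio at least $(k-\sqrt k)/2$.
\end{proof}

\end{document}
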